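\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{One added failure: finite-sample valid fiducial limits for exponential scales, and simultaneous confidence intervals under doubly type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fiducial generalized confidence limits for a linear combination of exponential scale parameters are usually justified by asymptotics and simulation. We prove that one added failure makes them valid. If the terms with positive coefficients use $\chi^2_{\nu+2}$ in place of $\chi^2_\nu$, the lower limit attains every nominal level above $1/2$, for any number of populations, degrees of freedom, coefficients and parameter values. No smaller change of the degrees of freedom has this property. The result also covers variance components in balanced normal models. For doubly censored samples with unknown locations and scales, we obtain valid limits for every linear function of the parameters by optimizing the generalized pivot over an explicit convex set. With a Bonferroni choice of level they give simultaneous confidence intervals (SCIs) for all pairwise mean differences. When the observed fractions are bounded away from zero, the interval for a single difference has the usual large-sample length. Finally, we show that the unmodified fiducial interval can undercover even for two populations.
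\end{abstract}

\section{Introduction}
The two-parameter exponential distribution is a basic model for lifetimes with a guarantee period. Consider $k$ populations with densities
\[
f(x;\mu_i,\sigma_i)=\frac1{\sigma_i}\exp\Big(-\frac{x-\mu_i}{\sigma_i}\Big),\qquad x>\mu_i,\quad i=1,\dots,k,
\]
where $\mu_i\in\mathbb R$ and $\sigma_i>0$ are unknown. The means are $\theta_i=\mu_i+\sigma_i$. We are interested in the differences $\theta_i-\theta_l$ and in other linear functions of the parameters.

Intervals for such functions are usually obtained from the parametric bootstrap or from fiducial generalized pivotal quantities \cite{Fisher,Weerahandi,HIP}. Kharrati-Kopaei et al.\ \cite{KMS} gave fiducial SCIs for successive differences of locations, and Li et al.\ \cite{LSS} gave bootstrap SCIs for differences of means. Patra and Patra \cite{PP} developed both methods for doubly type-II censored samples. The coverage theorems in these papers are asymptotic. In the tables of \cite{PP}, at the nominal level $0.95$, the bootstrap coverage falls to about $0.925$, while the fiducial coverage always exceeds $0.96$. This raises the question whether the fiducial method comes with a finite-sample guarantee.

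Even with known locations, this is the classical problem of a linear combination of chi-square scale parameters. The intervals of Satterthwaite \cite{Satt}, Graybill and Wang \cite{GW} and Ting et al.\ \cite{Ting} are approximate. Projecting a joint confidence region, as in Khuri \cite{Khuri}, gives a guarantee but lengthens the interval to first order. For one difference of two components there is also the conservative Tukey--Williams interval \cite{Williams,Wang}. More is known for normal means. Banerjee \cite{Banerjee} gave a conservative interval, and Taraldsen \cite{Taraldsen} recently proved that the fiducial interval for any linear combination of normal means is conservative. This is the closest result to ours. Its proof needs estimation errors that are independent of the scale estimates, which fails for exponential means. We shall see that its conclusion fails for them too.

Suppose that the $k$ samples are independent, and that in the $i$-th sample, of size $n_i$, only the order statistics $X_{i(r_i)}\le\dots\le X_{i(s_i)}$ are observed. Put $m_i=s_i-r_i\ge1$ and
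\[
X_i=X_{i(r_i)},\qquad V_i=\sum_{j=r_i+1}^{s_i}(n_i-j+1)\big(X_{i(j)}-X_{i(j-1)}\big).
\]
Since normalized exponential spacings are independent and exponential,
\begin{equation}\label{piv}
X_i=\mu_i+\sigma_iZ_i,\qquad V_i=\sigma_iG_i,\qquad Z_i=\sum_{j=n_i-r_i+1}^{n_i}\frac{E_{ij}}j,\qquad G_i\sim\mathrm{Ga}(m_i).
\end{equation}
Here the $E_{ij}$ are standard exponential, $\mathrm{Ga}(m)$ is the gamma law with shape $m$ and scale one, and all the $E_{ij}$ and $G_i$ are independent.

Our main result concerns $\sum a_i\sigma_i$, whose usual fiducial quantity is $\sum a_iV_i/G_i^*$ with $G_i^*\sim\mathrm{Ga}(m_i)$. We prove that its lower quantiles become valid confidence limits when $m_i$ is replaced by $m_i+1$ in the terms with $a_i>0$ (Theorem \ref{Tfid}). This rule is sharp (Theorem \ref{Tsharp}). The proof passes through a second construction, which is valid for every linear function of $(\mu_i,\sigma_i)_{i\le k}$ under any doubly type-II censoring scheme (Theorem \ref{Tset}). It projects a region in $2k$ dimensions, yet uses the normal critical value for a single parameter.

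Two restrictions should be noted. Our SCIs use the Bonferroni inequality, so they remain conservative in large samples when $k\ge3$. Also, for means with unknown unequal locations we prove validity of a fiducial quantile only without left censoring and under a mild bound on the level (Theorem \ref{Tright}). The remaining cases are covered by the projected limits.

The main tool is Ehrhard's inequality \cite{Ehrhard}. Its use for convex functions of a normal vector follows \cite{Kwapien,PV}; see \cite{Chen} for related results on moment generating functions. Lemma \ref{Lroot} is an inequality of the type known for binomial and gamma variables from \cite{ZS,Harremoes}. Separate pivots for the lower and upper limits are familiar from discrete data, as in \cite{FPB}.

Section \ref{S2} constructs the projected limits, and Section \ref{S3} treats the fiducial limits. Section \ref{S4} compares both with the earlier procedures. The probability inequalities are proved in the Appendix. Throughout, $\Phi$ is the standard normal distribution function, and
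\[
0<\gamma<\tfrac12,\qquad t=\Phi^{-1}(1-\gamma).
\]

\section{SCIs based on a convex set of pivots}\label{S2}
In this section we keep the generalized pivotal quantity of \cite{PP}. Instead of drawing its arguments at random, we let them range over a fixed convex set.

\subsection{Confidence limits for a linear function}
Each of the variables $Z_i$ and $G_i$ has the law of
\begin{equation}\label{quad}
Y=\tfrac12\sum_{l=1}^d c_l\xi_l^2,\qquad c_l>0,
\end{equation}
with independent standard normal $\xi_l$. If such a variable has distribution function $F$, define
\begin{equation}\label{dev}
D_Y(y)=\big[\min\{\Phi^{-1}(F(y)),0\}\big]^2+2\sup_{\lambda\ge0}\big\{\lambda y-\log\EE e^{\lambda Y}\big\},\qquad y>0 .
\end{equation}
The first term vanishes above the median and the second vanishes below the mean. By Lemma \ref{Lclass}, the median is at most the mean and $\Phi^{-1}\circ F$ is concave. Hence $D_Y$ is convex and continuously differentiable, it vanishes between the median and the mean, and it tends to infinity at $0$ and at $\infty$. For $G\sim\mathrm{Ga}(m)$ we have
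\begin{equation}\label{devG}
D_G(g)=2\{g-m-m\log(g/m)\},\qquad g\ge m .
\end{equation}
The set
\[
K=\Big\{(z,g)\in(0,\infty)^{2k}:\ \sum_{i=1}^k\big[D_{Z_i}(z_i)+D_{G_i}(g_i)\big]\le t^2\Big\}
\]
is therefore compact and convex. It depends only on the design and on $\gamma$.

Fix real numbers $a_i,b_i$ and let $\psi=\sum_i(b_i\mu_i+a_i\sigma_i)$. Solving (\ref{piv}) for the parameters gives the generalized pivot
\[
R(z,g)=\sum_{i=1}^k\Big\{b_iX_i+(a_i-b_iz_i)\frac{V_i}{g_i}\Big\}.
\]
Define $L=\min_KR$ and $U=\max_KR$. Both limits are finite.

\begin{theorem}\label{Tset}
For every $k$, every design with $r_i<s_i$, all coefficients $a_i,b_i$, all parameter values and every $\gamma\in(0,1/2)$,
\[
\PP(L>\psi)\le\gamma\qquad\text{and}\qquad\PP(U<\psi)\le\gamma .
\]
\end{theorem}

\begin{proof}
Write $Y=(Z,G)$ and $y=(z,g)$. By (\ref{piv}),
\[
R(y)-\psi=\sum_{i=1}^k\sigma_i\Big\{b_i(Z_i-z_i)+\frac{a_i-b_iz_i}{g_i}(G_i-g_i)\Big\}=w(y)\cdot(Y-y),
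\]
where $w:K\to\mathbb R^{2k}$ is continuous and nonrandom. We use the fixed point argument of Hartman and Stampacchia \cite{HS}. Let $\pi$ be the Euclidean projection onto $K$. By Brouwer's theorem the map $y\mapsto\pi(y+w(y))$ has a fixed point $y^\circ\in K$. Put $w^\circ=w(y^\circ)$. The characterization of the projection gives
\[
w^\circ\cdot y^\circ=\max_{y\in K}w^\circ\cdot y .
\]
The point $y^\circ$ depends on the true scales but not on the data. Since $L\le R(y^\circ)$, Lemma \ref{Lsupport} yields
\[
\PP(L>\psi)\le\PP\Big(w^\circ\cdot Y>\max_{y\in K}w^\circ\cdot y\Big)\le\Phi(-t)=\gamma .
\]
The statement for $U$ follows by changing the signs of all coefficients.
\end{proof}

\subsection{All pairwise differences of means}
For $\psi=\theta_i-\theta_l$ only two samples enter the optimization. Denote the limits by $L_{il}$ and $U_{il}$. They can be found without resampling.

\medskip
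\noindent\textbf{Computational Procedure:}
\begin{itemize}
\item[(i)] For the simultaneous level $1-\alpha$, take $\gamma=\alpha/\{k(k-1)\}$.
\item[(ii)] For each $i$ and $0\le u\le t$, find the minimum $\kappa_i^-(u)$ and the maximum $\kappa_i^+(u)$ of $(1-z)/g$ subject to $D_{Z_i}(z)+D_{G_i}(g)\le u^2$. This step does not use the data.
\item[(iii)] For $i\ne l$ compute
\[
L_{il}=X_i-X_l+\min_{0\le\varphi\le\pi/2}\big\{V_i\,\kappa_i^-(t\cos\varphi)-V_l\,\kappa_l^+(t\sin\varphi)\big\},\qquad U_{il}=-L_{li}.
\]
\end{itemize}

\begin{corollary}\label{Csci}
Let $k\ge2$ and $0<\alpha<1$. For every design with $r_i<s_i$ and all parameter values,
\[
\PP\big(L_{il}\le\theta_i-\theta_l\le U_{il}\ \ \forall\, i\ne l\big)\ge1-\alpha .
\]
\end{corollary}

\begin{proof}
Coverage fails only if $L_{il}>\theta_i-\theta_l$ for one of the $k(k-1)$ ordered pairs. By Theorem \ref{Tset}, each of these events has probability at most $\gamma$.
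\end{proof}

\section{Simultaneous fiducial generalized confidence intervals}\label{S3}
We now return to limits defined by fiducial quantiles. Starred variables are mutually independent and independent of the data, and $\PP^*$ denotes probability given the data.

\subsection{Linear combinations of scale parameters}
Here we use only independent statistics $V_i=\sigma_iG_i$ with $G_i\sim\mathrm{Ga}(m_i)$. We allow $2m_i$ to be any positive integer, so that all chi-square statistics are included. For $\psi=\sum a_i\sigma_i$ define
\begin{equation}\label{fid}
R^-=\sum_{i=1}^k\frac{a_iV_i}{G_i^*},\qquad
G_i^*\sim\begin{cases}\mathrm{Ga}(m_i+1),&a_i>0,\\ \mathrm{Ga}(m_i),&a_i\le0.\end{cases}
\end{equation}
Define $R^+$ in the same way with the two shapes interchanged. Given the data, let $L^F$ be the $\gamma$-quantile of $R^-$ and let $U^F$ be the $(1-\gamma)$-quantile of $R^+$.

\medskip
\noindent\textbf{Computational Procedure:}
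\begin{itemize}
\item[(i)] Compute $V_1,\dots,V_k$.
\item[(ii)] Generate the gamma variables and evaluate $R^-$ and $R^+$.
\item[(iii)] Repeat step (ii) many times. Estimate $L^F$ and $U^F$ by the corresponding empirical quantiles.
\end{itemize}

\begin{theorem}\label{Tfid}
For every $k$, all positive integers $2m_i$, all real $a_i$, all $\sigma_i>0$ and every $\gamma\in(0,1/2)$,
\[
\PP(L^F>\psi)\le\gamma\qquad\text{and}\qquad\PP(U^F<\psi)\le\gamma .
\]
In particular, $[L^F,U^F]$ has coverage probability at least $1-2\gamma$.
\end{theorem}

\begin{proof}
Let $L$ be the minimum of $R(g)=\sum a_iV_i/g_i$ over $\{g:\sum D_{G_i}(g_i)\le t^2\}$. This is the limit of Theorem \ref{Tset} with all $b_i=0$. The proof of that theorem then involves only the $G_i$, which are of the form (\ref{quad}). Thus $\PP(L>\psi)\le\gamma$, and it suffices to show that $L^F\le L$ for every sample.

Fix the data and a minimizing point $g$. Then
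\[
R^--L=\sum_{a_i>0}a_iV_i\Big(\frac1{G_i^*}-\frac1{g_i}\Big)+\sum_{a_i<0}|a_i|V_i\Big(\frac1{g_i}-\frac1{G_i^*}\Big).
\]
The summands are independent under $\PP^*$. By Lemma \ref{Linv}, the $i$-th summand has cost at most $D_{G_i}(g_i)$, in the sense defined before Lemma \ref{Lcost}. These costs add up to at most $t^2$. Lemma \ref{Lcost}(i) gives $\PP^*(R^-\le L)\ge\gamma$, that is, $L^F\le L$. The statement for $U^F$ follows by changing signs.
\end{proof}

Neither shape in (\ref{fid}) can be improved.

\begin{theorem}\label{Tsharp}
Fix $\gamma\in(0,1/2)$ and a positive integer $2m$, and let all $m_i=m$. In (\ref{fid}), use a shape $d_+>0$ when $a_i>0$ and a shape $d_->0$ otherwise. The resulting lower limit has error probability at most $\gamma$ for all $k$, $a_i$ and $\sigma_i$ if and only if
\[
d_+\ge m+1\qquad\text{and}\qquad d_-\le m .
\]
If $d_+<m+1$, the infimum of its coverage probability over $k$, $a_i$ and $\sigma_i$ is zero.
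\end{theorem}

\begin{proof}
Increasing $d_+$ or decreasing $d_-$ makes $R^-$ stochastically smaller. Sufficiency therefore follows from Theorem \ref{Tfid}.

Suppose that $d_->m$, and take $k=1$ and $a_1=-1$. The error probability is $\PP(G_1<x)$, where $x$ is the $\gamma$-quantile of $\mathrm{Ga}(d_-)$. This exceeds $\gamma$.

Suppose that $d_+<m+1$, and take $a_i=1/k$ and $\sigma_i=1$, so that $\psi=1$. The variables $V_i/G_i^*$ are independent and identically distributed. Their mean is $m/(d_+-1)>1$ if $d_+>1$, and is infinite otherwise. By the law of large numbers, $\PP(R^-\le1)\to0$ as $k\to\infty$. Markov's inequality now gives
\[
\PP(L^F\le1)=\PP\{\PP^*(R^-\le1)\ge\gamma\}\le\PP(R^-\le1)/\gamma\to0 .\qedhere
\]
\end{proof}

\subsection{Means with unknown locations and no left censoring}
Suppose that every $r_i=1$, as for complete or right censored samples. Let $G_i^*\sim\mathrm{Ga}(m_i+1)$, $G_i^{**}\sim\mathrm{Ga}(m_i)$ and $H_i^*\sim\mathrm{Ga}(2)$. Define lower and upper pivots for $\theta_i$ by
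\[
R_i^-=X_i+\frac{V_i}{G_i^*}-\frac{V_iH_i^*}{n_im_i},\qquad R_i^+=X_i+\frac{V_i}{G_i^{**}} .
\]
For $\psi=\sum a_i\theta_i$, let $L^F$ be the conditional $\gamma$-quantile of $\sum_{a_i>0}a_iR_i^-+\sum_{a_i<0}a_iR_i^+$. Let $U^F$ be minus the lower limit for $-\psi$.

\begin{theorem}\label{Tright}
Let $\gamma\in(0,1/2)$, and assume that $r_i=1$ and $t^2\le2(n_i-1-\log n_i)$ for every $i$. Then $\PP(L^F>\psi)\le\gamma$ and $\PP(U^F<\psi)\le\gamma$ for all coefficients and all parameter values.
\end{theorem}

The condition on $t$ holds for $\gamma\ge0.025$ if all $n_i\ge5$, and for $\gamma\ge0.001$ if all $n_i\ge8$.

\begin{proof}
We show that $L^F\le L$, where $L$ is the limit of Theorem \ref{Tset} with $b_i=a_i$. Fix the data and a minimizing point in $K$. Consider one sample and drop its index.

Since $nZ$ is standard exponential, $D_Z(z)=2(nz-1-\log nz)$ for $z\ge1/n$. The condition on $t$ thus forces $z\le1$. With $g'=\max(g,m)$ we get $1/g'-z/m\le(1-z)/g\le1/g$. Hence
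\begin{align*}
R^--\Big\{X+\frac{(1-z)V}g\Big\}&\le V\Big(\frac1{G^*}-\frac1{g'}\Big)+\frac V{nm}(nz-H^*),\\
\Big\{X+\frac{(1-z)V}g\Big\}-R^+&\le V\Big(\frac1g-\frac1{G^{**}}\Big).
\end{align*}
By Lemma \ref{Linv} and $D_G(g')\le D_G(g)$, the terms containing $G^*$ and $G^{**}$ have cost at most $D_G(g)$.

Put $x=nz$ and $u=\sqrt{D_Z(z)}$. We claim that $\PP(H^*\ge x)=(1+x)e^{-x}$ is at least $\Phi(-u)$. For $x\le1$ it is at least $2/e>1/2$. For $x>1$,
\[
\Phi(-u)\le\min\Big\{\frac12,\frac1{u\sqrt{2\pi}}\Big\}e^{-u^2/2}=\min\Big\{\frac e2,\frac e{u\sqrt{2\pi}}\Big\}xe^{-x}.
\]
If $x\le e$, then $ex/2\le1+x$. If $x>e$, then $2\pi u^2\ge4\pi(e-2)>e^2$. This proves the claim. By Lemma \ref{Lcost}(ii), $nz-H^*$ has cost at most $D_Z(z)$.

Each sample contributes only one of the two displayed bounds, according to the sign of $a_i$. The total cost is thus at most $t^2$, and Lemma \ref{Lcost}(i) gives $L^F\le L$.
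\end{proof}

\begin{remark}
As in Corollary \ref{Csci}, the choice $\gamma=\alpha/\{k(k-1)\}$ gives fiducial SCIs of level $1-\alpha$ for all pairwise differences. Theorem \ref{Tfid} applies to differences of means, under any doubly type-II censoring, when the locations are known or equal. For $k_1$ treatments and $k_2$ controls one takes $\gamma=\alpha/(2k_1k_2)$. Theorem \ref{Tset} also covers differences of locations and of quantiles.
\end{remark}

\begin{remark}
In a balanced normal random effects model, the sums of squares are independent, $\mathrm{SS}_i\sim\sigma_i\chi^2_{\nu_i}$, and each variance component is a linear combination of the expected mean squares $\sigma_i$. Theorem \ref{Tfid} applies with $V_i=\mathrm{SS}_i/2$ and $m_i=\nu_i/2$. The lower limit uses $\mathrm{SS}_i/\chi^2_{\nu_i+2}$ for positive coefficients and $\mathrm{SS}_i/\chi^2_{\nu_i}$ for negative ones. A valid confidence set for a ratio $\sum a_i\sigma_i/\sum a_i'\sigma_i$ consists of those $\rho$ for which the interval for $\sum(a_i-\rho a_i')\sigma_i$ contains zero.
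\end{remark}

\begin{remark}
If all $a_i>0$ and all $b_i=0$, the minimum defining $L$ is attained where $g_i\ge m_i$ for all $i$. By (\ref{devG}), $L$ is then the ordinary profile likelihood ratio lower limit based on $V_1,\dots,V_k$. That limit is therefore conservative at every sample size, without any correction.
\end{remark}

\section{Comparison with the earlier procedures}\label{S4}
We first show that the guarantees cost nothing to first order for a single interval. Put $S_i=V_i/m_i$, $h_i=\EE Z_i$ and $\tau_i^2=\mathrm{Var}(Z_i)$. The unbiased estimators of $\theta_i$ and of its sampling variance used in \cite{PP} are
\[
\delta_i=X_i+(1-h_i)S_i,\qquad A_i=\frac{m_iS_i^2}{m_i+1}\Big\{\tau_i^2+\frac{(1-h_i)^2}{m_i}\Big\}.
\]

\begin{theorem}\label{Tlength}
Fix $\gamma\in(0,1/2)$.
\begin{itemize}
\item[(i)] Suppose that $m_i\ge\varepsilon n_i$ for all $i$, where $\varepsilon>0$, and let $N=\min n_i$. For every sample, the limits of Theorem \ref{Tset} for $\theta_i-\theta_l$ are
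\[
\delta_i-\delta_l\pm\{t+O(N^{-1/2})\}\sqrt{A_i+A_l},
\]
with a constant depending only on $\gamma$ and $\varepsilon$.
\item[(ii)] Let $k$ be fixed and $\min m_i\to\infty$. Uniformly in the data and the coefficients, the limits of Theorem \ref{Tfid} are
\[
\sum a_iS_i\pm\{t+o(1)\}\Big(\sum a_i^2S_i^2/m_i\Big)^{1/2}.
\]
The limits of Theorem \ref{Tright} have the same form, with $\sum a_iX_i$ added.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $h_i\le1/\varepsilon$ and $\tau_i^2\le1/m_i$. The largest coefficient in (\ref{quad}) is at most $1/m_i$ for $Z_i$ and equals $1$ for $G_i$. By Lemma \ref{Lsize}, on $K$ both $z_i-h_i$ and $(g_i-m_i)/m_i$ are $O(n_i^{-1/2})$. Also $m_i/g_i=O(1)$, since $g_i$ is at least the $\gamma$-quantile of $\mathrm{Ga}(m_i)$. Therefore
\[
X_i+\frac{(1-z_i)V_i}{g_i}=\delta_i-S_i\Big\{(z_i-h_i)+(1-h_i)\frac{g_i-m_i}{m_i}+O(n_i^{-1})\Big\}.
\]
The set $K$ is the union of the boxes $\prod_j\{D_j\le u_j^2\}$ over $u_j\ge0$ with $\sum u_j^2\le t^2$, where $j$ runs over the $2k$ pivots. Optimize the linear part over a box by Lemma \ref{Lsize}, and then over $u$ by the Cauchy--Schwarz inequality. The limits are
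\[
\delta_i-\delta_l\pm t\Big(\frac{m_i+1}{m_i}A_i+\frac{m_l+1}{m_l}A_l\Big)^{1/2}+O\Big(\frac{S_i}{n_i}+\frac{S_l}{n_l}\Big).
\]
Finally $\tau_i^2\ge h_i^2/n_i$ and $h_i^2+(1-h_i)^2\ge1/2$, so $A_i\ge S_i^2/(4n_i)$. This proves (i).

(ii) For either shape, the variables $\sqrt{m_i}\,(m_i/G_i^*-1)$ converge jointly in law to independent standard normal variables. By compactness of the unit sphere, the quantiles of their linear combinations with unit coefficient vectors converge uniformly. The additional term in Theorem \ref{Tright} is negligible because $\sqrt{m_i}\,H_i^*/n_i\to0$ in probability.
\end{proof}

For $k=2$ and $\gamma=\alpha/2$, part (i) is the usual large-sample interval. For $k=3$ and $k=4$ at $\alpha=0.05$, the multipliers in Corollary \ref{Csci} are $2.39$ and $2.64$. The asymptotically exact multipliers for equal standard errors are $2.34$ and $2.57$.

We next show that the conservatism seen in the tables of \cite{PP} is not a general property. Put $\bar G_i=G_i/m_i$ and
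\[
T_i=\frac{\delta_i-\theta_i}{S_i}=\frac{Z_i-1}{\bar G_i}+1-h_i .
\]
Let $c(\rho)$ be the $(1-\alpha)$-quantile of $|T_1-\rho T_2|$. For $k=2$, the fiducial interval of \cite{PP} is $\delta_1-\delta_2\pm S_1c(S_2/S_1)$.

\begin{theorem}\label{Tunder}
Let $k=2$, $r_1=r_2=1$ and $m_2\ge2$. Suppose that $c(0)\ge5$. This holds for all sufficiently small $\alpha$, and for all $\alpha\le0.05$ when $m_1=1$. Then the fiducial interval of \cite{PP} has coverage probability strictly below $1-\alpha$ whenever $\sigma_2/\sigma_1$ is sufficiently small.
\end{theorem}

\begin{proof}
Write $n,m,h$ for $n_1,m_1,h_1$, and $c=c(0)$. Here $h=1/n$ and $n\ge m+1$. Since $T_1$ is unbounded, $c\to\infty$ as $\alpha\to0$. If $m=1$, concavity of $1-e^{-x/6}$ gives
\[
\PP(T_1<-5)\ge\PP\{G_1<(1-Z_1)/6\}\ge(1-e^{-1/6})\,\EE(1-Z_1)_+\ge\tfrac12(1-e^{-1/6})>0.05 .
\]
This proves the statements about $c$.

The density $f$ of $T_1$ is bounded, continuous and positive. Put $y=c-1+h>4$ and $y'=c+1-h<y+2$. Conditioning on $\bar G_1$ gives, with a common constant $C>0$,
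\[
f(c)=\frac{C\,m!}{(m+ny)^{m+1}},\qquad
f(-c)=C\int_0^{1/y'}x^me^{(ny'-m)x}\,dx>\frac C{(m+1)(y+2)^{m+1}} .
\]
Now $m+ny\ge(m+2)(y+2)/2$ and $(m+1)!\le\{(m+2)/2\}^{m+1}$. Hence $f(c)<f(-c)$. The variable $T_2$ is integrable, with $\EE T_2=-(1-h_2)/(m_2-1)<0$. The implicit function theorem yields
\[
c'(0)=-\frac{f(c)-f(-c)}{f(c)+f(-c)}\,\EE T_2<0 .
\]
Since $c(\rho)=O(1+\rho)$, the ratio $|c(\rho)-c|/\rho$ is bounded for $\rho>0$.

Let $\eta=\sigma_2/\sigma_1$ and $e_i=\bar G_iT_i$, so that $\EE e_i=0$. The coverage probability is
\[
\PP\big\{|e_1-\eta e_2|\le\bar G_1\,c(\eta\bar G_2/\bar G_1)\big\},
\]
which equals $1-\alpha$ at $\eta=0$. Given $\bar G_1$, the variable $e_1$ has a shifted exponential density bounded by $n$. This density is almost surely continuous at $\pm c\bar G_1$; call its values there $p_\pm$. By dominated convergence, the right derivative of the coverage probability at $\eta=0$ is
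\[
\EE\big[p_+\{c'(0)\bar G_2+e_2\}+p_-\{c'(0)\bar G_2-e_2\}\big]=c'(0)\,\EE(p_++p_-)<0 .\qedhere
\]
\end{proof}

\appendix
\section{Appendix}
\begin{theorem}[Ehrhard \cite{Ehrhard}]\label{TE}
Let $\xi$ be a standard normal vector in $\mathbb R^d$. Let $A$ and $B$ be convex sets of positive probability, and let $0<p<1$. Then
\[
\Phi^{-1}\big(\PP\{\xi\in pA+(1-p)B\}\big)\ge p\,\Phi^{-1}\big(\PP\{\xi\in A\}\big)+(1-p)\,\Phi^{-1}\big(\PP\{\xi\in B\}\big).
\]
\end{theorem}

Below, $\zeta$ denotes a standard normal variable. Let $\CC$ be the class of random variables having the law of $q(\zeta)$ for some convex nondecreasing $q:\mathbb R\to\mathbb R$.

\begin{lemma}\label{Lclass}
\begin{itemize}
\item[(i)] Every real convex function of a standard normal vector belongs to $\CC$. In particular, $\CC$ contains all normal variables and all variables (\ref{quad}), and it is closed under nonnegative linear combinations of independent members.
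\item[(ii)] For a variable (\ref{quad}), $\Phi^{-1}\circ F$ is concave on $(0,\infty)$, and the median is at most the mean.
\item[(iii)] If $G\sim\mathrm{Ga}(d)$ with $d>0$, then $1/G\in\CC$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f$ be convex and let $F$ be the distribution function of $f(\xi)$. Put $q(x)=\min\{y:F(y)\ge\Phi(x)\}$, so that $f(\xi)$ has the law of $q(\zeta)$. Theorem \ref{TE}, applied to the sets $\{f\le q(x)\}$ and $\{f\le q(x')\}$, gives
\[
F\big(pq(x)+(1-p)q(x')\big)\ge\Phi\big(px+(1-p)x'\big).
\]
Hence $q$ is convex.

(ii) The function $\Phi^{-1}\circ F$ is the inverse of $q$, and $q(0)\le\EE q(\zeta)$ by Jensen's inequality.

(iii) Let $E_0,E_1,\dots$ be standard exponential and $G^{(M)}\sim\mathrm{Ga}(d+M)$, all independent. By the beta--gamma identity, $G$ has the law of $G^{(M)}\exp\{-\sum_{j<M}E_j/(d+j)\}$. Since $G^{(M)}/M\to1$ in probability, $-\log G$ is the limit in law of $\sum_{j<M}E_j/(d+j)-\log M$. These variables belong to $\CC$, and their quantile functions converge pointwise. Hence $-\log G\in\CC$. The exponential function is convex and increasing, so $1/G\in\CC$.
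\end{proof}

\begin{lemma}\label{Lroot}
Let $W\in\CC$ and $t>0$.
\begin{itemize}
\item[(i)] If $\EE e^{W}\le e^{-t^2/2}$, then $\PP(W>0)\le\Phi(-t)$.
\item[(ii)] If $\EE e^{-\lambda W}\ge e^{-t^2/2}$ for all $\lambda>0$, then $\PP(W\le0)\ge\Phi(-t)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $W=q(\zeta)$.

(i) A supporting line at $t$ gives $W\ge q(t)+s(\zeta-t)$ with $s\ge0$. Therefore
\[
-t^2/2\ge\log\EE e^W\ge q(t)-st+s^2/2\ge q(t)-t^2/2 .
\]
Thus $q(t)\le0$, and $W>0$ implies $\zeta>t$.

(ii) A supporting line at $-t$ gives $W\ge q(-t)+s(\zeta+t)$ with $s\ge0$. Therefore
\[
-t^2/2\le\log\EE e^{-\lambda W}\le-\lambda q(-t)-\lambda st+\lambda^2s^2/2 ,
\]
that is, $q(-t)\le(t-\lambda s)^2/(2\lambda)$. Take $\lambda=t/s$ if $s>0$, and let $\lambda\to\infty$ if $s=0$. Thus $q(-t)\le0$, and $\zeta\le-t$ implies $W\le0$.
\end{proof}

\begin{lemma}\label{Lsupport}
Let $Y_1,\dots,Y_M$ be independent variables of the form (\ref{quad}), and write $D_j=D_{Y_j}$. For $t>0$ let $K=\{y:\sum D_j(y_j)\le t^2\}$. Then, for every $w\in\mathbb R^M$,
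\[
\PP\Big(w\cdot Y>\max_{y\in K}w\cdot y\Big)\le\Phi(-t).
\]
\end{lemma}

\begin{proof}
Assume $w\ne0$ and let $y$ be a maximizing point. The set $K$ is a compact subset of the open positive orthant, and $\sum D_j$ is convex with minimum zero. The Lagrange conditions therefore give $\sum D_j(y_j)=t^2$ and a number $\lambda>0$ with
\[
\lambda w_j=\tfrac12D_j'(y_j),\qquad j=1,\dots,M .
\]
For each $j$ we construct a function $W_j\in\CC$ of $Y_j$ such that
\begin{equation}\label{Wj}
\lambda w_j(Y_j-y_j)\le W_j,\qquad\log\EE e^{W_j}=-\tfrac12D_j(y_j).
\end{equation}

If $w_j=0$, then $y_j$ minimizes $D_j$. So $D_j(y_j)=0$ and we take $W_j=0$.

If $w_j>0$, then $y_j$ exceeds the mean. The derivative of a Legendre transform is its maximizing argument, so the supremum in (\ref{dev}) is attained at $\lambda w_j$. Hence (\ref{Wj}) holds with $W_j=\lambda w_j(Y_j-y_j)$.

If $w_j<0$, then $y_j$ is below the median. Let $F_j$ be the distribution function of $Y_j$, and put $v=\Phi^{-1}\circ F_j$ and $u=-v(y_j)>0$. Then $D_j(y_j)=u^2$ and $\lambda w_j=-uv'(y_j)$. Concavity of $v$ gives $v(Y_j)+u\le v'(y_j)(Y_j-y_j)$. Since $v(Y_j)$ is standard normal, (\ref{Wj}) holds with $W_j=-u\{v(Y_j)+u\}$.

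The sum $W=\sum W_j$ belongs to $\CC$ by Lemma \ref{Lclass}. It satisfies $\lambda w\cdot(Y-y)\le W$ and $\EE e^W=e^{-t^2/2}$. The result follows from Lemma \ref{Lroot}(i).
\end{proof}

We say that a random variable $Q$ has \emph{cost at most $c$} if $Q\le W$ for some function $W$ of $Q$ such that
\[
W\in\CC\qquad\text{and}\qquad\EE e^{-\lambda W}\ge e^{-c/2}\quad\text{for all }\lambda>0 .
\]
This property is preserved when $Q$ is multiplied by a positive constant.

\begin{lemma}\label{Lcost}
\begin{itemize}
\item[(i)] Let $Q_1,\dots,Q_M$ be independent, with costs at most $c_1,\dots,c_M$. If $t>0$ and $\sum c_j\le t^2$, then $\PP(\sum Q_j\le0)\ge\Phi(-t)$.
\item[(ii)] Let $Y\in\CC$ be positive, with a positive density on $(0,\infty)$. If $u\ge0$ and $\PP(Y\ge y)\ge\Phi(-u)$, then $y-Y$ has cost at most $u^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The majorants $W_j$ are independent. Their sum belongs to $\CC$ and satisfies the assumption of Lemma \ref{Lroot}(ii).

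(ii) Write $Y=q(\zeta)$ with $q$ convex and strictly increasing. The assumption says that $y\le q(u)$. A supporting line at $u$ gives $y-Y\le W$, where $W=-s(\zeta-u)$ and $s\ge0$. This variable is normal, and $\log\EE e^{-\lambda W}=\lambda^2s^2/2-\lambda su\ge-u^2/2$.
\end{proof}

The next lemma is where the added failure enters. Inequality (\ref{ric}) in its proof is a known type of bound for ratios of modified Bessel functions; see \cite{Segura}.

\begin{lemma}\label{Linv}
Let $2m$ be a positive integer, $G\sim\mathrm{Ga}(m)$ and $G'\sim\mathrm{Ga}(m+1)$. For every $g>0$, both $1/g-1/G$ and $1/G'-1/g$ have cost at most $D_G(g)$.
\end{lemma}

\begin{proof}
By (\ref{dev}), $\PP(1/G\ge1/g)=\PP(G\le g)\ge\Phi(-\sqrt{D_G(g)})$. The first claim follows from Lemmas \ref{Lclass}(iii) and \ref{Lcost}(ii).

For the second claim we may assume $g\ge m$, because for $g<m$ we can use the majorant $1/G'-1/m$ and $D_G(m)=0$. We take $W=1/G'-1/g$, which belongs to $\CC$. Let $B(\lambda)=\EE e^{-\lambda/G'}$. For $\lambda>0$, the derivative of $x^me^{-x-\lambda/x}$ integrates to zero over $(0,\infty)$. This gives
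\[
\lambda B''-mB'-B=0 .
\]
Put $p=-B'/B>0$. The Cauchy--Schwarz inequality gives $B''/B\ge p^2$, and so
\begin{equation}\label{ric}
\lambda p(\lambda)^2+mp(\lambda)\le1 .
\end{equation}
Let $x(\lambda)\ge m$ solve $x(x-m)=\lambda$. Then $\lambda/x^2+m/x=1$, so (\ref{ric}) implies $p(\lambda)\le1/x(\lambda)$. Consequently
\[
-\log\EE e^{-\lambda W}=\int_0^\lambda\Big\{p(s)-\frac1g\Big\}ds\le\int_0^\lambda\Big\{\frac1{x(s)}-\frac1g\Big\}ds .
\]
Since $x(\cdot)$ is increasing, the right side is largest when $x(\lambda)=g$. Its value there is
\[
\int_m^g\frac{2x-m}x\,dx-(g-m)=g-m-m\log\frac gm=\frac12D_G(g).\qedhere
\]
\end{proof}

\begin{lemma}\label{Lsize}
Let $Y$ be of the form (\ref{quad}), with mean $h$, variance $\tau^2$ and $c=\max c_l$. For $0\le u\le t$, the endpoints of the interval $\{D_Y\le u^2\}$ are $h\pm\tau u+O(c)$, with a constant depending only on $t$.
\end{lemma}

\begin{proof}
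The right endpoint is $\inf_{\lambda>0}\{\log\EE e^{\lambda Y}+u^2/2\}/\lambda$. The moment generating function is finite only for $\lambda<1/c$, and for $0<\lambda<1/c$,
\[
\frac{\tau^2\lambda^2}2\le\log\EE e^{\lambda(Y-h)}\le\frac{\tau^2\lambda^2}{2(1-c\lambda)} .
\]
So this endpoint lies between $h+\tau u$ and $h+\tau u+cu^2/2$. For the upper bound take $1/\lambda=c+\tau/u$, or let $\lambda\to0$ if $u=0$.

The left endpoint is the $\Phi(-u)$-quantile of $Y$. By the Berry--Esseen theorem, $\sup_x|F(h+\tau x)-\Phi(x)|=O(c/\tau)$. This gives the claim when $c/\tau$ is below a constant depending on $t$. Otherwise $\tau=O(c)$, and the claim follows from Chebyshev's inequality.
\end{proof}

\end{document}
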